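# The robust knowledge gradient attains the optimal convergence exponent on polytopes for the squared-exponential kernel and normal disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how fast the robust Knowledge Gradient (rKG) finds a solution with the best expected performance under disturbances of the decision variables. The latent function is drawn from a Gaussian process with squared-exponential kernel and known hyperparameters. Disturbances and output noise are normal with positive variances, and all samples are taken inside the search space. If that space is a convex polytope with non-empty interior, in any dimension, the expected opportunity cost after $N$ samples is $\exp(-(\kappa+o(1))\log N/\log\log N)$ for an explicit constant $\kappa$. No method that samples inside the search space achieves a larger constant. On any compact search space with non-empty interior, the upper bound holds with $\kappa/2$.

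**Keywords:** Bayesian optimization; Gaussian process; knowledge gradient; robustness; convergence rate

## 1. Introduction

A manufactured part rarely matches its specification exactly, so a design is often judged by its average performance under random disturbances. Optimizing this average is difficult when every evaluation requires a noisy and expensive simulation.

For this task, Le and Branke (2022) use the robust Knowledge Gradient (rKG). Their Theorem 4.1 states that rKG converges to the robust optimum, provided that the posterior correlations between distinct points stay bounded away from one. That assumption concerns the run of the algorithm and is hard to check beforehand. The theorem also leaves open how the error depends on the budget, and whether another acquisition function could do better.

This article addresses these questions for the squared-exponential kernel with normal disturbances, one of the two models for which Le and Branke derive rKG analytically. The hyperparameters are known, the output noise is normal with positive variance, and samples are confined to a compact search space with non-empty interior. No assumption is made on posterior correlations. The contributions are as follows.

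- On every convex polytope, and hence on every box, the expected opportunity cost of rKG is $\exp(-(\kappa+o(1))\log N/\log\log N)$. Here $\kappa=\min_d\log(1+l_d^2/\Theta_d^2)$, where $l_d$ is the lengthscale and $\Theta_d$ the standard deviation of the disturbance in dimension $d$.
- No method, adaptive or not, achieves a larger constant than $\kappa$. In particular, no polynomial rate is possible.
- On general compact domains the upper bound holds with $\kappa/2$, even if the maximization inside rKG is discretized. For a fixed latent function in the reproducing kernel Hilbert space, it holds almost surely with $\kappa/4$.

Section 2 reviews related work and Section 3 defines the problem. Section 4 describes the algorithm and states the results, and Section 5 concludes. The proofs are in Appendices A–D.

## 2. Literature review

The Knowledge Gradient (KG) was developed for correlated beliefs by Frazier, Powell, and Dayanik (2009) and for continuous parameters by Scott, Frazier, and Powell (2011). Bect, Bachoc, and Ginsbourger (2019) prove its consistency for every Gaussian process with continuous paths on a compact metric space. Pearce and Branke (2017) and Toscano-Palmerin and Frazier (2018) adapt KG to objectives that are sums or integrals, and the latter prove consistency for finite sums. These results and the theorem of Le and Branke (2022) are the closest earlier work. None of them gives a rate.

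Finite-time bounds for KG have been obtained for finitely many independent alternatives (Li and Gao 2022). On continuous domains, Takeno (2026) bounds the simple regret of a different one-step rule with an added exploration term. Oliveira, Ott, and Ramos (2019) analyse an upper confidence bound method in which the queries themselves are disturbed, so that the robust objective is observed without bias. The author knows of no published rate for rKG.

When samples are confined to the search space, normal disturbances make the objective depend on values that can only be extrapolated. Choosing a polynomial degree to match the noise level is the standard tool for this (Demanet and Townsend 2019; Batenkov, Demanet, and Mhaskar 2019). The ratio $\Theta^2/(l^2+\Theta^2)$ that determines $\kappa$ also appears in the bounds of Karvonen, Oates, and Girolami (2021) for noise-free quadrature with unrestricted nodes.

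Several other ingredients are borrowed. The telescoping of expected gains is the supermartingale argument of Bect, Bachoc, and Ginsbourger (2019), and the bound on summed variances is due to Srinivas *et al.* (2010). The lower bound uses Le Cam's two-point method, which Scarlett (2018) applies to Gaussian process priors. Testing a quadrature rule on squares, Siegel's construction of auxiliary polynomials, Tanaka's occupation-time argument and Gaussian smoothing of a maximum are classical.

## 3. Problem definition

Let $X\subset\mathbb R^D$ be compact with non-empty interior. The latent function $f$ is defined on $\mathbb R^D$ but can be sampled only in $X$. A sample at $x^n$ returns $f(x^n)+\epsilon^n$, where the $\epsilon^n\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$.

The disturbance has distribution $\mathcal N(0,\Theta^2)$, where $\Theta=\operatorname{diag}(\Theta_1,\dots,\Theta_D)$ has positive diagonal entries. With $p_x$ denoting the density of $\mathcal N(x,\Theta^2)$, the robustness function and the Opportunity Cost (OC) are

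$$F(x)=\int_{\mathbb R^D}f(z)p_x(z)\,dz,\qquad \mathrm{OC}(x)=\max_XF-F(x).$$

A *method* chooses $x^1,\dots,x^N\in X$ sequentially, possibly at random, and then returns a point of $X$. All choices are assumed to be measurable.

## 4. Methodology

### 4.1. Gaussian process

Unless stated otherwise, $f$ is drawn from a Gaussian process with constant mean $\mu_0$ and kernel

$$\Sigma_0(x,x')=\alpha_0\exp\Big(-\sum_{d=1}^D\frac{(x_d-x_d')^2}{2l_d^2}\Big),$$

whose hyperparameters are known. A subscript $n$ on $\mathbb E$, $\operatorname{Var}$ or $\operatorname{Cov}$ denotes conditioning on the first $n$ samples and on any randomness used to choose $x^1,\dots,x^{n+1}$. The posterior mean and covariance of $f$ are $\mu^n$ and $\Sigma^n$, and $M^n=\mathbb E_nF$.

### 4.2. Robust knowledge gradient

A sample at $z$ changes $M^n$ to $M^n+Zh_{n,z}$, where $Z$ is standard normal and

$$h_{n,z}(x)=\frac{\operatorname{Cov}_n(F(x),f(z))}{\sqrt{\Sigma^n(z,z)+\sigma^2}}.$$

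The acquisition function is

$$\mathrm{rKG}^n(z)=\mathbb E_Z\max_{X}\,(M^n+Zh_{n,z})-\max_XM^n.\tag{1}$$

After a fixed number of initial samples, the *rKG algorithm* chooses $x^{n+1}\in X$ such that

$$\mathrm{rKG}^n(x^{n+1})\ge\omega\max_{z\in X}\mathrm{rKG}^n(z).\tag{2}$$

The constant $\omega\in(0,1]$ allows for inexact maximization. The algorithm returns a maximizer $x_r^N$ of $M^N$ over $X$.

### 4.3. Convergence rate of the algorithm

Define

$$m_N=\frac{\log N}{\log\log N},\qquad \rho=\max_d\frac{\Theta_d^2}{l_d^2+\Theta_d^2},\qquad \kappa=\log\frac1\rho.$$

All three theorems below assume the model of Sections 3 and 4.1.

**Theorem 4.1.** *If $X$ is a convex polytope with non-empty interior, the rKG algorithm satisfies*

$$\mathbb E\,\mathrm{OC}(x_r^N)=\exp\big(-(\kappa+o(1))m_N\big).$$

*The same formula holds for $\mathbb E\sup_{n\ge N}\mathrm{OC}(x_r^n)$. Almost surely, for every $\kappa'<\kappa$, $\mathrm{OC}(x_r^N)\le e^{-\kappa'm_N}$ for all large $N$.*

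**Theorem 4.2.** *If $X$ is compact with non-empty interior, every method that takes $N$ samples in $X$ has expected opportunity cost at least $\exp(-(\kappa+o(1))m_N)$. The $o(1)$ term does not depend on the method.*

The rate arises because $N$ noisy samples in $X$ determine the power series of $f$ only up to degree about $m_N$. The remaining terms contribute a variance of about $\rho^{m_N}$ to $F$, and the expected opportunity cost is quadratic in the estimation error.

The difficulty in Theorem 4.1 is that rKG may spend its budget refining the current solution, with no apparent reason to learn about distant competitors. The proof shows that, unless rKG is extremely small, the current solution moves over periods in which the posterior covariance hardly changes. The algorithm thereby learns a second derivative of $F$ as well as a first derivative. For normal disturbances, these two quantities control the posterior variance of $F$ everywhere. The details are in Appendix B, and Theorem 4.2 is proved in Appendix C.

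### 4.4. General domains and discretization

**Theorem 4.3.** *Let $X$ be compact with non-empty interior. In iteration $n$, let both maxima in (1) be taken over a compact set $S_n\subseteq X$ with at least two points. This set may depend on the past but not on $z$. Then, uniformly over all sequences of observations, the rKG algorithm satisfies*

$$\max_{x\in X}\operatorname{Var}_NF(x)\le\exp\big(-(\kappa/2-o(1))m_N\big).$$

*Consequently:*

*(a) If $f$ is drawn from the prior, then $\mathbb E\sup_{n\ge N}\mathrm{OC}(x_r^n)\le\exp(-(\kappa/2-o(1))m_N)$.*

*(b) If $f$ is fixed and $f-\mu_0$ belongs to the reproducing kernel Hilbert space of $\Sigma_0$ on $\mathbb R^D$, then almost surely $\mathrm{OC}(x_r^N)\le\exp(-(\kappa/4-o(1))m_N)$.*

With $S_n=X$, part (a) implies that $x_r^N$ approaches the set of robust optima almost surely. For this model, it therefore gives the conclusion of Le and Branke (2022) without their correlation assumption. The proof is in Appendix D.

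## 5. Conclusion

For the squared-exponential kernel with known hyperparameters and normal disturbances, this article has determined the convergence exponent of rKG on convex polytopes. Looking further ahead or adding exploration cannot improve the leading constant, as long as the samples stay in the search space.

The results are asymptotic and do not rank methods at small budgets. It remains to be decided whether rKG attains $\kappa$ on curved domains or with a discretized inner maximization. Uniform disturbances, other kernels and estimated hyperparameters are not covered.

## Appendix A. Preliminary results

### A.1. Notation

By translating and rescaling, assume that $\mu_0=0$, $\alpha_0=l_d=1$ and $0$ is an interior point of $X$. Let $K$ be the convex hull of $X$. All $C^q$ norms are taken over $K$. Write $|v|_X=\sup_X|v|$ and

$$G[x,y]=\frac{G(x)-G(y)}{|x-y|},\qquad V_n=\sup_{x,y\in K}\operatorname{Var}_n(F(x)-F(y)).$$

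The sequence $V_n$ is non-increasing.

Positive constants $C,c$ and $o(1)$ terms may depend on the model, on $\omega$ and on parameters fixed before $N\to\infty$. They are uniform over sample locations and observations, and $N$ is always taken sufficiently large. With $m=m_N$ and fixed $a>0$,

$$C^m=N^{o(1)},\qquad m^{am}=N^{a+o(1)},\qquad \lceil am\rceil!=N^{a+o(1)}.$$

The reproducing kernel Hilbert space $H$, with norm $\|\cdot\|$, has the orthonormal basis

$$e_\beta(z)=e^{-|z|^2/2}z^\beta/\sqrt{\beta!},\qquad\beta\in\mathbb N_0^D$$

(Steinwart, Hush, and Scovel 2006). Thus $f=\sum_\beta\xi_\beta e_\beta$ with independent standard normal $\xi_\beta$. Let $\Pi_j$ be the orthogonal projection onto the span of the $e_\beta$ with $|\beta|<j$, and put $\bar v(x)=\int vp_x$.

Define

$$\langle u,v\rangle_n=\langle u,v\rangle+\sigma^{-2}\sum_{i\le n}u(x^i)v(x^i).$$

For a bounded linear functional $L$ on $H$, let $U_nL\in H$ be determined by

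$$L(v)=\langle U_nL,v\rangle_n\quad\text{for all }v\in H.\tag{A1}$$

The usual posterior formulae, which remain valid under sequential sampling, read

$$U_nL(z)=\operatorname{Cov}_n(Lf,f(z)),\qquad \operatorname{Var}_n(Lf)=\|U_nL\|_n^2=\sup_{\|v\|_n\le1}L(v)^2.$$

Put $s_n^2=\Sigma^n(x^{n+1},x^{n+1})\le1$. For every sequence of points in $X$, Srinivas *et al.* (2010, Lemma 5.3 and Theorem 5) give

$$c\sum_{n<N}s_n^2\le\log\det\big(I+\sigma^{-2}\Sigma_0(x^{1:N},x^{1:N})\big)\le C(\log N)^{D+1}.\tag{A2}$$

For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients. Two standard facts are used for polynomials of degree at most $j$, where $j\ge1$. First, $|P|_1$ agrees within a factor $C^j$ with the supremum and $L^2$ norms on any fixed cube, as expansion in Legendre polynomials shows. Second (Mahler 1962),

$$C^{-j}|P|_1|Q|_1\le|PQ|_1\le|P|_1|Q|_1.\tag{A3}$$

Write $P^\flat(z)=e^{-|z|^2/2}P(z/\sqrt m)$. If $\deg P=O(m)$, then $\|P^\flat\|=N^{o(1)}|P|_1$, because $e^{-Dm}\le\beta!/m^{|\beta|}\le C^m$ for $|\beta|=O(m)$.

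### A.2. Extrapolation

Call a functional *tame* if $L(v)=\int vgp_0$ with $|g(z)|\le Ce^{C|z|}$. Derivatives of $\bar v$ of any fixed order at points of $K$ are uniformly tame. So are their averages, including $L_{x,y}(v)=\bar v[x,y]$.

**Lemma A.1.** *Let $L$ be tame and $r\in(\rho,1)$. For all $\beta$, $j$, $n$ and $v\in H$,*

$$|L(e_\beta)|\le Cr^{|\beta|/2},\qquad |L(v-\Pi_jv)|\le Cr^{j/2}\|v\|,$$

$$\operatorname{Var}_n(Lf)\le C\big(\|\Pi_jU_nL\|+r^j\big).$$

*Proof.* Since $|t|^ie^{-t^2/(2r)}\le(ri/e)^{i/2}\le(r^ii!)^{1/2}$,

$$\int|e_\beta g|p_0\le Cr^{|\beta|/2}\int e^{C|z|-(1/\rho-1/r)|z|^2/2}\,dz.$$

This proves the first bound. The second follows by Cauchy–Schwarz from the first, applied with a slightly smaller $r$. Finally, with $u=U_nL$ and $V=\operatorname{Var}_n(Lf)\ge\|u\|^2$,

$$V=L(u)\le C\|\Pi_ju\|+Cr^{j/2}\sqrt V,$$

which gives the third. ∎

In particular, $\|\bar v\|_{C^q}\le C_q\|v\|$, the function $F=\sum\xi_\beta\bar e_\beta$ is smooth, and each $\|F\|_{C^q}$ has finite moments of all orders.

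Put $h_n=h_{n,x^{n+1}}$. Since $\|\Sigma^n(\cdot,z)\|^2\le\Sigma^n(z,z)$ and martingale increments in $H$ are orthogonal,

$$\|h_{n,z}\|_{C^2}\le C,\qquad\|h_n\|_{C^2}\le Cs_n,\qquad \mathbb E\|\mu^k-\mu^n\|^2\le C\,\mathbb E\sum_{i=n}^{k-1}s_i^2.\tag{A4}$$

**Lemma A.2.** *Fix $0<a'<a$ and let $\|v\|\le C$. Then $|v-\Pi_{am}v|_X\le N^{-a/2+o(1)}$. If also $|v|_X\le N^{-a/2+o(1)}$, then*

$$\|\Pi_{a'm}v\|\le N^{-(a-a')/2+o(1)}.$$

*Proof.* For integer $j$,

$$\sum_{|\beta|\ge j}e_\beta(z)^2=e^{-|z|^2}\sum_{i\ge j}\frac{|z|^{2i}}{i!}\le\frac{|z|^{2j}}{j!},\tag{A5}$$

which gives the first claim. Under the additional assumption, the polynomial $e^{|z|^2/2}\Pi_{am}v$ is bounded by $N^{-a/2+o(1)}$ on a fixed cube inside $X$. Its coefficient sum obeys a bound of the same form. The coefficient of $e_\beta$ in $v$ is $\sqrt{\beta!}$ times that of $z^\beta$ in this polynomial, and $\beta!\le N^{a'+o(1)}$ for $|\beta|<a'm$. ∎

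### A.3. Positivity

For distinct $x,y\in X$, define the affine function

$$\ell(z)=\frac{\log p_x(z)-\log p_y(z)}{|x-y|}=\frac{x-y}{|x-y|}\cdot\Theta^{-2}\Big(z-\frac{x+y}2\Big).$$

Its coefficients are bounded and its gradient is bounded away from zero.

**Lemma A.3.** *If $\deg P=O(m)$ and $v=\ell\,(P^2)^\flat$, then*

$$L_{x,y}(v)\ge N^{-o(1)}|P|_1^2,\qquad\|v\|\le N^{o(1)}|P|_1^2.$$

*Proof.* By the mean value theorem, $(p_x-p_y)/|x-y|=\ell W$ with $W\ge\min(p_x,p_y)\ge ce^{-C|z|^2}$. The integrand of $L_{x,y}(v)$ is therefore non-negative, and

$$L_{x,y}(v)\ge ce^{-Cm}\int_{[-1,1]^D}\big(\ell(\sqrt m\,w)P(w)\big)^2dw.$$

Both claims now follow from the polynomial norm comparisons in Section A.1. ∎

**Lemma A.4.** *Fix $\eta>0$. For all $n\le2N$ and distinct $x,y\in X$, $|U_nL_{x,y}|_X\ge N^{-1/2-\eta}$.*

*Proof.* Suppose that $u=U_nL_{x,y}$ violates the bound. In Lemma A.3 take $P(w)=w_1^j$ with $j=\lceil(1+\eta)m/2\rceil$. Then $|v|_X\le N^{-(1+\eta)/2+o(1)}$ and $v=\Pi_{(1+3\eta/2)m}v$. Lemma A.2 with $a=1+2\eta$ gives $|\langle u,v\rangle|\le N^{-\eta/4+o(1)}$. By (A1),

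$$N^{-o(1)}\le L_{x,y}(v)\le N^{-\eta/4+o(1)}+N^{-3\eta/2+o(1)},$$

a contradiction. ∎

### A.4. One step of the algorithm

Let the maxima in (1) be over a compact set $S\subseteq X$ with at least two points, and let $y$ maximize $M^n$ on $S$. Put

$$\Delta(x)=M^n(y)-M^n(x),\qquad\psi_z(x)=h_{n,z}(x)-h_{n,z}(y),\qquad g_n=\mathrm{rKG}^n(x^{n+1}).$$

For every $x\in S$,

$$\mathrm{rKG}^n(z)=\mathbb E_Z\max_S(Z\psi_z-\Delta)\ge\mathbb E_Z\big(Z|\psi_z(x)|-\Delta(x)\big)_+.\tag{A6}$$

**Lemma A.5.** *Under (2), there is $\hat x\in S\setminus\{y\}$ such that*

$$|U_nL_{\hat x,y}|_X\le C|h_n[\hat x,y]|\le Cs_n.$$

*If $g_n>0$, this point can be chosen together with $t>0$ so that also*

$$-Cts_n\le M^n[\hat x,y]\le0,\qquad g_n\le Cte^{-t^2/4}.$$

*Proof.* If $g_n=0$, then (2) and (A6) force every $\psi_z$ to vanish on $S$, and any $\hat x\ne y$ will do.

Otherwise, put $a(x)=|\psi_{x^{n+1}}(x)|$ and let $(t,\hat x)$ attain

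$$W=\max_{t\ge0,\;x\in S}\big(ta(x)-\Delta(x)\big)e^{-t^2/4}>0.$$

Then $\hat x\ne y$, $\Delta(\hat x)<ta(\hat x)$ and $g_n\le W\,\mathbb Ee^{Z^2/4}=\sqrt2W$. Together with (A4), this gives the second assertion.

Suppose that $|\psi_z(\hat x)|=b\,a(\hat x)$ with $b\ge2$. By (A6),

$$\mathrm{rKG}^n(z)\ge\mathbb P(Z\ge t/2)\,\frac b2\big(ta(\hat x)-\Delta(\hat x)\big)\ge cbW,$$

because $\inf_{t\ge0}e^{t^2/4}\mathbb P(Z\ge t/2)>0$. Hence (2) gives $b\le C$. The first assertion follows, since $U_nL_{\hat x,y}(z)=(\Sigma^n(z,z)+\sigma^2)^{1/2}h_{n,z}[\hat x,y]$. ∎

### A.5. From variance to opportunity cost

**Lemma A.6.** *Let $\varrho\in(0,1)$. Suppose that for every $r\in(\varrho,1)$ there is $c>0$ with $\mathbb P(V_N>r^m)\le N^{-c}$ for large $N$. Then, for every $r\in(\varrho,1)$,*

$$\mathbb E\sup_{n\ge N}\mathrm{OC}(x_r^n)\le Cr^m,$$

*and almost surely $\mathrm{OC}(x_r^N)\le r^m$ for all large $N$.*

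*Proof.* Put $\Lambda_n=\max_K|\nabla(F-M^n)|$ and $G=F-M^N-(F-M^N)(0)$. For each $\theta\in(0,1)$, Sobolev embedding and interpolation on the convex body $K$ (Adams and Fournier 2003, Theorems 4.12 and 5.2) give an integer $q$ with

$$\Lambda_N\le C\|G\|_{L^2(K)}^{1-\theta}\|G\|_{W^{q,2}(K)}^{\theta}.$$

The moments of the last norm are bounded uniformly in $N$. Conditionally on the data, $G$ is centred Gaussian with pointwise variance at most $V_N\le C$. Thus, for $p\ge2$,

$$\mathbb E\|G\|_{L^2(K)}^p\le C\,\mathbb EV_N^{p/2}\le Cr^{pm/2}.$$

As $r$ and $\theta$ are arbitrary, Hölder's inequality gives $\mathbb E\Lambda_N^p\le Cr^{pm/2}$ for all $r\in(\varrho,1)$ and $p\ge2$. For $n\ge N$, $\Lambda_n\le\Lambda_N+\mathbb E_n\Lambda_N$, so Doob's inequality extends this bound to $\Lambda^*=\sup_{n\ge N}\Lambda_n$.

Fix $r$ and put $\varepsilon=r^{m/2}$. The moment bound with a smaller $r$ and large $p$ yields

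$$\mathbb E\big[\Lambda^*\mathbf 1\{\Lambda^*>\varepsilon\}\big]\le C\varepsilon^2.$$

If $x^\circ$ maximizes $F$ on $X$, then

$$\mathrm{OC}(x_r^n)\le\Lambda_n|x_r^n-x^\circ|.\tag{A7}$$

It therefore remains to treat the event $\Lambda^*\le\varepsilon$.

The functions $\bar e_\beta$ with $|\beta|\le1$ are

$$\bar e_0(x)=c\exp\Big(-\sum_d\frac{x_d^2}{2(1+\Theta_d^2)}\Big)\quad\text{and}\quad\frac{x_d\,\bar e_0(x)}{1+\Theta_d^2},\quad d=1,\dots,D.$$

Hence $|x-x'|\le C_0\max_{|\beta|\le1}|\bar e_\beta(x)-\bar e_\beta(x')|$ on $X$. Set $t=2C_0\varepsilon$ and

$$J_\beta=\max_X(F+t\bar e_\beta)+\max_X(F-t\bar e_\beta)-2\max_XF\ge0.$$

Evaluating the first two maxima at $x_r^n$ and $x^\circ$, in the better order, gives

$$J_\beta\ge t|\bar e_\beta(x_r^n)-\bar e_\beta(x^\circ)|-\mathrm{OC}(x_r^n).$$

By (A7), it follows that $\sup_{n\ge N}\mathrm{OC}(x_r^n)\le\sum_{|\beta|\le1}J_\beta$ when $\Lambda^*\le\varepsilon$. Shifting the normal variable $\xi_\beta$ shows that

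$$\mathbb EJ_\beta=\mathbb E\Big[\big(2e^{-t^2/2}\cosh(t\xi_\beta)-2\big)\max_XF\Big]\le Ct^2.$$

This proves the bound in expectation.

For the almost sure bound, let $N_i$ be the first $N\ge16$ with $m_N\ge i$. By Markov's inequality and the bound just proved, with a smaller $r$, the probabilities $\mathbb P(\sup_{n\ge N_i}\mathrm{OC}(x_r^n)>r^{i+1})$ are summable. The Borel–Cantelli lemma completes the proof. ∎

## Appendix B. Proof of Theorem 4.1

The lower bound is Theorem 4.2. For the upper bounds, fix $r\in(\rho,1)$ and $\lambda\in(0,1/20)$, and put

$$\eta=\frac{\lambda}{2D+10},\quad T=\lfloor N^{1-4\lambda}\rfloor,\quad\tau=N^{-3\lambda},\quad\tau'=\tau N^{5\eta},\quad j=(1-13\lambda)m.$$

It will be shown that

$$\mathbb P\big(V_{2N}>e^{o(m)}r^j\big)\le N^{-\eta+o(1)}.\tag{B1}$$

Since $m_{2N}\sim m_N$, $V_n$ is non-increasing, and $r$ and $\lambda$ are arbitrary, Lemma A.6 then applies with $\varrho=\rho$ and proves the theorem.

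Write $y_n=x_r^n$. An *open face* is the relative interior of a non-empty face of $X$, including $X$ itself and its vertices. The open faces partition $X$, and points of the same open face have the same feasible directions.

### Step 1. Classifying the iterations

Call $n\in[N,2N)$ *regular* if

$$\|M^n\|_{C^2}\le N^\eta,\qquad s_n^2\le N^{-1+\eta},\qquad g_n\le N^{-1+\eta}.$$

Jensen's inequality gives $\mathbb E\|M^n\|_{C^2}\le C$, and telescoping gives $\sum_n\mathbb Eg_n\le\mathbb E\max_XF<\infty$. By these bounds, (A2) and Markov's inequality, the expected number of irregular iterations is at most $N^{1-\eta+o(1)}$.

A regular iteration is *quiet* if $g_n\le\exp(-N^{1-10\lambda})$, and *active* otherwise.

Let $n$ be quiet. If $w=|\psi_z(x)|\ge N^{-1/2+6\lambda}$ for some $x,z\in X$, then (A6) gives

$$\mathrm{rKG}^n(z)\ge w\,\mathbb P(Z\ge1+2N^\eta/w)\ge\exp(-CN^{1-12\lambda+2\eta}),$$

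contradicting (2). Thus every functional $L(v)=\bar v(x)-\bar v(y_n)$ with $x\in X$ satisfies $|U_nL|_X\le CN^{-1/2+6\lambda}$. Lemma A.2, with $a=1-12\lambda$ and $a'=1-13\lambda$, and Lemma A.1 now give

$$V_n\le Cr^j\quad\text{if $n$ is quiet.}\tag{B2}$$

If $k$ is active, the number $t$ in Lemma A.5 is at most $CN^{1/2-5\lambda}$. That lemma and Lemma A.4, applied with $\eta/2$, provide $\hat x\ne y_k$ with

$$-\tau\le M^k[\hat x,y_k]\le0,\qquad|h_k[\hat x,y_k]|\ge N^{-1/2-\eta}.\tag{B3}$$

### Step 2. The returned solution moves

Take $\lfloor N/T\rfloor$ disjoint blocks of $T$ consecutive iterations in $[N,2N)$. For a block $I$, put $\Gamma_I=\sum_{i\in I}s_i^2$. For $n\le k$ in $I$, let $A_{n,k}$ be the event that $k$ is active, $y_n$ and $y_k$ lie in the same open face, and $|y_k-y_n|\le\tau$. The claim is that, for each $n\in I$,

$$\sum_{k\in I,\;k\ge n}\mathbb P(A_{n,k})\le CN^{1-3\lambda+(2D+7)\eta}(\mathbb E\Gamma_I)^{1/2}.\tag{B4}$$

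Let $\nu$ and $\nu'$ be the unit directions of $x-y$ and $x'-y'$. Writing difference quotients as averages of derivatives gives

$$|G[x,y]-G[x',y']|\le C\|G\|_{C^2}\big(|x-x'|+|y-y'|+|\nu-\nu'|\big).\tag{B5}$$

Two facts hold on $A_{n,k}$. The first is

$$M^k[x,y_n]\le\tau'\quad\text{for all }x\in X\setminus\{y_n\}.\tag{B6}$$

Indeed, the derivative of $M^k$ at $y_k$ vanishes along the common face. Hence

$$M^k(x)-M^k(y_n)\le M^k(y_k)-M^k(y_n)\le CN^\eta\tau^2,$$

which settles the case $|x-y_n|\ge\tau$. If $|x-y_n|<\tau$, note that the direction of $x-y_n$ is feasible at $y_k$. The derivative of $M^k$ at $y_k$ in this direction is non-positive, so $M^k[x,y_n]\le CN^\eta\tau$.

The second fact is that some $x\in X\setminus\{y_n\}$ satisfies

$$M^k[x,y_n]\ge-\tau',\qquad|h_k[x,y_n]|\ge\tfrac12N^{-1/2-\eta}.\tag{B7}$$

To see this, take $\hat x$ from (B3) and distinguish two cases.

- If $|\hat x-y_k|\ge\tau N^{3\eta}$, let $x=\hat x$. The directions of $x-y_n$ and $\hat x-y_k$ differ by at most $2N^{-3\eta}$. Also, $M^k(x)-M^k(y_n)\ge M^k(\hat x)-M^k(y_k)\ge-2\tau|x-y_n|$.
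- Otherwise, let $x=y_n+\varepsilon(\hat x-y_k)$, with $\varepsilon\in(0,1]$ small enough that $x\in X$. The two directions agree and $|x-\hat x|\le2\tau N^{3\eta}$. By (B5), $M^k[x,y_n]\ge-\tau-C\tau N^{4\eta}$.

In both cases (A4) and (B5) give $|h_k[x,y_n]-h_k[\hat x,y_k]|\le Cs_kN^{-3\eta}$, which proves (B7).

Now use a fixed polar grid, centred at $y_n$, to partition $X\setminus\{y_n\}$ into at most $CN^{2D\eta}$ cells. The grid is chosen so that, within each cell, both $x$ and the direction of $x-y_n$ vary by at most $N^{-2\eta}$. The cells are known at time $n$. For a non-empty cell $\mathcal C$, the process

$$Y_k=\sup_{x\in\mathcal C}M^k[x,y_n],\qquad k\ge n,$$

is a supremum of martingales, and hence a submartingale.

Let $B_k(\mathcal C)$ be the event that $|Y_k|\le\tau'$ and that $h_k[\cdot,y_n]$ has constant sign on $\mathcal C$, with absolute value between $\frac14N^{-1/2-\eta}$ and $\tau'/2$. On $A_{n,k}$, the function $h_k[\cdot,y_n]$ is bounded by $CN^{-1/2+\eta/2}$ and varies by at most $CN^{-1/2-3\eta/2}$ within a cell. So by (B6) and (B7), $A_{n,k}$ implies $B_k(\mathcal C)$ for some cell.

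Let $\varphi$ be the convex $C^1$ function that vanishes to the left of $-2\tau'$, has $\varphi''=1$ on $(-2\tau',2\tau')$, and is affine to the right. Then $0\le\varphi'\le4\tau'$. The remainder

$$\varphi(Y_{k+1})-\varphi(Y_k)-\varphi'(Y_k)(Y_{k+1}-Y_k)$$

is always non-negative. Write $M^{k+1}=M^k+Zh_k$. If $B_k(\mathcal C)$ holds and $1\le|Z|\le2$, then $\frac14N^{-1/2-\eta}\le|Y_{k+1}-Y_k|\le\tau'$, and the remainder equals $(Y_{k+1}-Y_k)^2/2$. By the submartingale property,

$$\mathbb E_k\varphi(Y_{k+1})-\varphi(Y_k)\ge cN^{-1-2\eta}\,\mathbf 1_{B_k(\mathcal C)}.$$

Let $n^+$ be the first iteration after $I$. Summing over $k$ and using (A4),

$$cN^{-1-2\eta}\sum_{k=n}^{n^+-1}\mathbb P(B_k(\mathcal C))\le4\tau'\,\mathbb E|Y_{n^+}-Y_n|\le C\tau'\,\mathbb E\|\mu^{n^+}-\mu^n\|\le C\tau'(\mathbb E\Gamma_I)^{1/2}.$$

Empty cells contribute nothing, and summing over the cells proves (B4).

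### Step 3. Selecting two iterations

Let $q$ be the number of open faces. Independently of the run, draw a block $I$ uniformly, and then draw $q+1$ iterations independently and uniformly from $I$. By (A2), the average of $\Gamma_I$ over the blocks is at most $N^{-4\lambda+o(1)}$. Call the draw *good* if:

1. all selected iterations are regular;
2. $\Gamma_I\le N^{-4\lambda+\eta}$;
3. $A_{n,k}$ fails for any two of the draws with $n\le k$.

Conditions 1 and 2 fail with probability at most $N^{-\eta+o(1)}$. By (B4) and Jensen's inequality, condition 3 fails with probability at most

$$T^{-1}N^{1-5\lambda+(2D+7)\eta+o(1)}=N^{-3\eta+o(1)}.$$

Hence the run admits a good draw with probability at least $1-N^{-\eta+o(1)}$.

Fix such a run and such a draw. If one of the selected iterations is quiet, (B2) gives the bound required in (B1). Otherwise all are active, and two of them have their solutions in the same open face. By condition 3, these are iterations $n<k$ with $b=|y_k-y_n|>\tau$.

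### Step 4. Two derivatives are learned

Put $\nu=(y_k-y_n)/b$ and define the tame functionals

$$L_1(v)=\partial_\nu\bar v(y_n),\qquad L_2(v)=\partial_\nu\bar v(y_k),\qquad L_3=(L_2-L_1)/b.$$

The last is tame because it is an average of second derivatives.

Since $\partial_\nu M^n(y_n)=0$, inequality (A6) at $x=y_n+N^{-1/2}\nu\in X$ gives

$$\mathrm{rKG}^n(z)\ge\mathbb P(Z\ge1)\big(N^{-1/2}|\partial_\nu h_{n,z}(y_n)|-CN^{-1+\eta}\big).$$

The left side is at most $N^{-1+\eta}/\omega$. The same argument applies at iteration $k$ with direction $-\nu$. Thus

$$|U_nL_1|_X+|U_kL_2|_X\le CN^{-1/2+\eta}.\tag{B8}$$

By (A1), every $v\in H$ satisfies

$$\langle U_kL_1-U_nL_1,v\rangle_k=-\sigma^{-2}\sum_{i=n}^{k-1}U_nL_1(x^{i+1})\,v(x^{i+1}).$$

As $|v(x^{i+1})|\le s_i\|v\|_i\le s_i\|v\|_k$, it follows that

$$\|U_kL_1-U_nL_1\|_k\le CN^{-1/2+\eta}(T\Gamma_I)^{1/2}\le CN^{-4\lambda+3\eta/2}.$$

Decompose $U_kL_3=u'+u''$, where

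$$u'=\frac{U_kL_2-U_nL_1}{b},\qquad u''=\frac{U_nL_1-U_kL_1}{b}.$$

Because $b>N^{-3\lambda}$, these satisfy $|u'|_X\le N^{-1/2+6\lambda}$ and $\|u''\|\le N^{-\lambda/2}$. Moreover, $\|u'\|\le\|U_kL_3\|+\|u''\|\le C$. Applying Lemma A.2 to $u'$ gives $\|\Pi_jU_kL_3\|\le N^{-\lambda/2+o(1)}$. By (B8), the same bound holds for $L_2$. Lemma A.1 now yields

$$\operatorname{Var}_k(L_2f)+\operatorname{Var}_k(L_3f)\le Cr^j.\tag{B9}$$

### Step 5. From two derivatives to the whole domain

Fix $x\in X$. For $y\in X$, put $\chi_y=p_x/p_y$ and $\ell_y(z)=\nu\cdot\Theta^{-2}(z-y)$. Differentiation in $y$ gives $\partial_\nu p_y=\ell_yp_y$ and $\partial_\nu\chi_y=-\ell_y\chi_y$. Also, $\ell_{y_n}-\ell_{y_k}$ equals the constant $bc_\nu$, where $c_\nu=\nu\cdot\Theta^{-2}\nu\ge c$. Therefore

$$bc_\nu\bar w(x)=L_1(w\chi_{y_n})-L_2(w\chi_{y_k})$$

for any finite linear combination $w$ of the $e_\beta$. With $y(t)=y_n+tb\nu$, this becomes

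$$c_\nu\bar w(x)=-L_3(w\chi_{y_n})+\int_0^1L_2\big(w\,\ell_{y(t)}\chi_{y(t)}\big)\,dt.\tag{B10}$$

Every multiplier $\chi$ of $w$ in (B10) is an affine function times $e^{a\cdot z}$, with $a$ and all coefficients bounded. Let $J=\lceil\log N\rceil$ and suppose that $w=\Pi_Jw$. Multiplication by $z_d$ sends $e_\beta$ to $\sqrt{\beta_d+1}$ times the basis function whose $d$th index is one larger. Hence $\|(a\cdot z)^iw\|\le C^i(J+i)^{i/2}\|w\|$. Moreover,

$$\sum_{i\ge0}\frac{C^i(J+i)^{i/2}}{i!}\le\sum_{i\ge0}\frac{(C\sqrt{2J})^i+(C\sqrt{2i})^i}{i!}\le e^{C'\sqrt J}.$$

The affine factor costs at most $C\sqrt J$ and raises the degree by one. Since $\chi$ is bounded on $X$ and $\sqrt J=o(m)$, it follows that

$$\|w\chi\|_k\le e^{o(m)}\|w\|_k.\tag{B11}$$

Now let $\|v\|_k\le1$ and $w=\Pi_Jv$. By (A5), $|v-w|_X\le1/N$, so $\|w\|_k\le C$. Combining (B9)–(B11) with Lemma A.1 gives

$$|\bar v(x)|\le e^{o(m)}r^{j/2}+Cr^{J/2}.$$

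Taking the supremum over $v$ shows that $\operatorname{Var}_kF(x)\le e^{o(m)}r^j$, uniformly in $x\in X$. As $V_{2N}\le V_k$, this proves (B1). ∎

## Appendix C. Proof of Theorem 4.2

Fix $\eta>0$ and a coordinate $d$ with $\Theta_d^2/(1+\Theta_d^2)=\rho$. Let $j$ be the least odd integer above $(1+\eta)m$. Consider the basis function $v(z)=e^{-|z|^2/2}z_d^j/\sqrt{j!}$, and let $\xi$ be its coefficient in $f$. Then $|v|_X\le N^{-(1+\eta)/2+o(1)}$.

With $W\sim\mathcal N(x_d/(1+\Theta_d^2),\rho)$, completing the square gives $\bar v(x)=\bar e_0(x)\mathbb EW^j/\sqrt{j!}$. Hence

$$\partial_d\bar v(x)=\frac{\bar e_0(x)}{(1+\Theta_d^2)\sqrt{j!}}\big(j\,\mathbb EW^{j-1}-x_d\,\mathbb EW^j\big).$$

Binomial expansion about the mean of $W$ shows, term by term, that

$$|\mathbb EW^j|\le j|x_d|\,\mathbb EW^{j-1},\qquad\mathbb EW^{j-1}\ge(j-2)!!\,\rho^{(j-1)/2}.$$

Since $j!!\ge\sqrt{j!}$,

$$\partial_d\bar v(x)\ge c\rho^{j/2}\quad\text{for }|x|\le1/2.\tag{C1}$$

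Choose $r_0\in(0,1/2]$ so that $X$ contains the ball of radius $2r_0$ about the origin. There is an event $\mathcal E$ of positive probability, not depending on $N$, on which $\|F\|_{C^2}\le C$ and $F$ has a maximizer $x^\circ$ with $|x^\circ|\le r_0$. To obtain it, bound the $C^2$ norm of $F-\xi_0\bar e_0$ and require the independent variable $\xi_0$ to lie in $[A,A+1]$ for a large $A$. This suffices because $\bar e_0$ has its unique maximum at the origin.

Put

$$J(f)=\max_X(F+\bar v)+\max_X(F-\bar v)-2\max_XF.$$

On $\mathcal E$, evaluate the second maximum at $x^\circ$ and the first at $x^\circ$ shifted by $t\in[0,r_0]$ in coordinate $d$. Since $\nabla F(x^\circ)=0$, (C1) gives $J(f)\ge c\rho^{j/2}t-Ct^2$. Optimizing over $t$ gives $J(f)\ge c\rho^j$.

Fix a method, and let $R(f)$ be its expected opportunity cost when the latent function is $f$. The Kullback–Leibler divergence between its histories under $f+v$ and $f-v$ is at most $2N|v|_X^2/\sigma^2=o(1)$. By Pinsker's inequality, their total variation distance is at most $1/2$. At every point of $X$, the two opportunity costs sum to at least $J(f)$. Therefore

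$$R(f+v)+R(f-v)\ge J(f)/2.$$

Choose $A'$ with $\mathbb P(|\xi|>A')<\mathbb P(\mathcal E)/2$. Shifting $\xi$ by $\pm1$ shows that

$$\mathbb E\big[R(f\pm v)\mathbf 1\{|\xi|\le A'\}\big]\le e^{A'+1}\,\mathbb ER(f).$$

Thus $\mathbb ER(f)\ge c\rho^j$, with $c$ independent of the method. As $\eta$ is arbitrary, the theorem follows. ∎

## Appendix D. Proof of Theorem 4.3

Fix $\gamma\in(0,1/4)$ and $\eta>0$ with $2D\eta<(\gamma/2)^D$. By (A2), some $n\in[N,2N)$ has $s_n\le N^{-1/2+o(1)}$. Lemma A.5 then gives $u=U_nL_{\hat x,y}$ with $|u|_X\le N^{-1/2+o(1)}$.

Let $\deg P<(1/2-\eta)m$ and apply (A1) to $\ell\,(P^2)^\flat$, which lies in the range of $\Pi_{(1-\eta)m}$. Lemmas A.2 and A.3 give

$$N^{-o(1)}|P|_1^2\le N^{-\eta/2+o(1)}|P|_1^2+N^{-1/2+o(1)}\sum_{i\le n}P^\flat(x^i)^2.$$

Consequently,

$$\sum_{i\le n}P^\flat(x^i)^2\ge N^{1/2-o(1)}|P|_1^2.\tag{D1}$$

Now let $\|v\|_n\le1$ and write $\Pi_{2m}v=R^\flat$. Then $|R|_1\le N^{o(1)}$, and Lemma A.2 gives $\sum_{i\le n}R^\flat(x^i)^2\le C$.

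There is a polynomial $Q$ of degree below $\gamma m/2$, with $|Q|_1=1$, such that $RQ$ has no terms with degree in $[(1/2-\eta)m,(1/2+\eta)m)$. Indeed, $Q$ has $((\gamma/2)^D+o(1))m^D/D!$ coefficients, subject to at most $(2D\eta+o(1))m^D/D!$ homogeneous linear conditions.

Write $RQ=P+P'$, where $P$ contains the terms below this gap and $P'$ those above it. Then $|P'|_1\le N^{o(1)}$, and

$$|(P')^\flat|_X\le|P'|_1(C/\sqrt m)^{(1/2+\eta)m}\le N^{-1/4-\eta/2+o(1)}.$$

Since $|Q(z/\sqrt m)|\le1$ on $X$, it follows that $\sum_{i\le n}P^\flat(x^i)^2\le N^{1/2-\eta+o(1)}$. By (D1), $|P|_1\le N^{-\eta/2+o(1)}$.

Put $t=m^{-\eta/2}$ and write $G_t(w)=G(tw)$ for any polynomial $G$. On the one hand,

$$|R_tQ_t|_1\le|P|_1+t^{(1/2+\eta)m}|P'|_1\le N^{-\eta/4+o(1)}.$$

On the other hand, (A3) gives

$$|R_tQ_t|_1\ge N^{-o(1)}\,t^{(1/2-\gamma)m}\|\Pi_{(1/2-\gamma)m}v\|\;t^{\gamma m/2}=N^{-\eta/4+\gamma\eta/4-o(1)}\|\Pi_{(1/2-\gamma)m}v\|.$$

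Hence $\|\Pi_{(1/2-\gamma)m}v\|\le N^{-\gamma\eta/4+o(1)}$. By Lemma A.1, $\bar v(x)^2\le Cr^{(1/2-\gamma)m}$ for every $x\in K$ and every fixed $r\in(\rho,1)$. Taking the supremum over $v$ bounds $\operatorname{Var}_nF(x)$, and therefore $\operatorname{Var}_{2N}F(x)$. As $r$ and $\gamma$ are arbitrary, the variance bound of the theorem follows, on all of $K$.

Part (a) is now Lemma A.6 with $\varrho=\sqrt\rho$.

For part (b), use the confidence bound for kernel ridge regression under sequential sampling (Abbasi-Yadkori 2012, Chapter 3). It states that, for fixed $f\in H$ and $p\in(0,1)$, with probability at least $1-p$,

$$\|\mu^N-f\|_N\le\|f\|+\Big(\log\det\big(I+\sigma^{-2}\Sigma_0(x^{1:N},x^{1:N})\big)+2\log(1/p)\Big)^{1/2}.$$

Take $p=N^{-2}$. By (A2) and the Borel–Cantelli lemma, almost surely $\|\mu^N-f\|_N\le e^{o(m)}$. Finally,

$$\mathrm{OC}(x_r^N)\le2|F-M^N|_X\le2\|\mu^N-f\|_N\max_{x\in X}\big(\operatorname{Var}_NF(x)\big)^{1/2},$$

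which proves (b). ∎
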